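\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\wh}{\widehat}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bs}{\beta^{*}}
\newcommand{\OP}{O_{\Pb}}
\newcommand{\oP}{o_{\Pb}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Excess Risk and\\ Excess Unfairness Rates for FADE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FADE estimators of Mishler and Kennedy fit a linear ensemble under fairness constraints, a risk constraint, or fairness penalties. Their main guarantee is that excess risk and excess unfairness vanish at the parametric rate, for observable and counterfactual outcomes alike. The original proof relies on weak convergence of empirical processes and on a limit theorem for stochastic programs. We give an elementary proof. Chebyshev's inequality controls the finitely many coefficients of the programs. One convex combination then handles both constrained estimators, and one linear identity handles all penalized estimators at once. The argument needs no compact parameter space and allows one nuisance estimator to be inconsistent. We also show by counterexample that the original statements need qualification in certain degenerate cases, and we give bounds for the degenerate constraints.
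\end{abstract}

\section{Introduction}\label{sec:intro}

A predictor that is fair and accurate on its training sample need not be so in the population where it is used. The gap is harder to control in risk assessment, where the outcome of interest is what would happen without an intervention and is seen for only some individuals \citep{coston2020}. There, both the training objective and the fairness constraints depend on estimated nuisance functions.

\citet{mk2021}, henceforth MK, bound this gap for their framework of FAir Double Ensemble learning (FADE). Their main result, stated in four parts as their Theorems~1--4, says that three least squares estimators have excess risk and excess unfairness of order $n^{-1/2}$. To reach it they establish asymptotic normality, upgrade it to a functional limit theorem, and apply a theorem of \citet{shapiro1991} on the limit law of an optimal value. Only the rate is kept at the end.

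We obtain the rate directly. Each FADE program is determined by a finite list of moments. If these are estimated with error $\Delta$, then the population solution is nearly feasible for the sample program, and vice versa. Moving either solution a distance of order $\Delta$ toward a strictly feasible point makes it a legitimate competitor for the other. This proof has the following features:
\begin{itemize}
\item Its only probabilistic step is a bias and variance bound for a sample mean. It uses no central limit theorem, Donsker class, or delta method.
\item It treats both constrained estimators together, without Lagrange multipliers, duality, or a stability theorem for optimization problems.
\item It applies to the estimators as defined, over all of $\Rb^k$, and it gives a bound even when the nuisance functions are estimated slowly.
\end{itemize}
Read literally, MK's statements are false for some zero fairness tolerances, for a risk budget that is slack or has no room at all, and for fairness functions that are nonlinear in a counterfactual outcome. Each qualification in our statements responds to one of these failures, and each comes with a counterexample.

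Section~\ref{sec:background} reviews earlier work. Sections~\ref{sec:setup} and~\ref{sec:identification} define and identify the estimands, Section~\ref{sec:estimation} states the theorems, and Section~\ref{sec:degenerate} treats the degenerate cases. The whole proof of the theorems is in Appendices~\ref{app:prelim}--\ref{app:penalized}.

\section{Background and related work}\label{sec:background}

\subsection{Rates for fair and counterfactual least squares}

MK's proof for the constrained estimators confines the weights to a compact set. It passes through a version of Shapiro's theorem that assumes Slater's condition, although their theorems do not list that condition. For the penalized estimators they expand the closed form at a fixed penalty and appeal to a Donsker property for uniformity. Our identity \eqref{eq:identity} is a rearrangement of their expansion. We observe that it is already uniform in the penalty.

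The closest later work is by \citet{kz2023}, who study the analogous fairness-constrained program for treatment effects. They deduce their rate from \citet{kmz2022}, whose analysis uses strong duality, the KKT conditions, a quadratic growth condition, and a lemma of Shapiro. Those papers address the weights themselves and their limit law. Excess risk and excess unfairness involve only function values, which is why less machinery suffices here.

\subsection{Programs with estimated constraints}

Our ingredients are classical. Mixing a nearly feasible point with a strictly feasible one is the device behind the error bound of \citet{robinson1975}. Lemma~\ref{lem:mix} is the resulting exact penalty inequality; see \citet{burke1991} for that theory, which originates with Eremin and Zangwill. \citet{daniel1973} studies perturbations of definite quadratic programs, and the rank condition in Theorem~\ref{thm:riskmin} is the familiar condition for continuity of a pseudoinverse \citep{stewart1969}.

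For general sample average approximations, \citet{gjn2016} bound optimal values under Slater's condition. \citet{ot2017} separate a deterministic perturbation bound from a probabilistic step, as we do. Their generality calls for metric entropy, which a quadratic program lets us avoid. \citet{lew2022} show that sampled equality constraints can destroy feasibility and consistency, and Examples~\ref{ex:zero} and~\ref{ex:budget} exhibit such behavior within FADE.

Finally, Lemma~\ref{lem:coef} combines the product-form bias of augmented inverse probability weighting \citep{rrz1994} with the usual conditioning argument for sample splitting \citep[Lemma~2]{kbg2020}. We prove both lemmas in full. Our contribution is to show that they suffice for all of the FADE rates, and to correct the statements where needed.

\section{Setup and estimands}\label{sec:setup}

An observation is $Z=(W,D,Y)\sim\Pb$. The covariates $W$ include a binary sensitive feature $A$, the decision $D$ is binary, and the outcome $Y$ is bounded. The prediction target $\Yt$ is $Y$ in the \emph{observable} setting. In the \emph{counterfactual} setting it is the potential outcome $Y^0$ under $D=0$, which is also bounded.

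\begin{remark}[Notation]
We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the $L_2(\Pb)$ norm of a scalar function, and $x_+=\max(x,0)$. For an estimated function $f$, the integral $\Pb f=\int f\,d\Pb$ holds the estimate fixed. For positive and possibly random $a_n$, $X_n=\OP(a_n)$ means that $|X_n|/a_n$ is bounded in probability.
\end{remark}

\subsection{Predictors, accuracy and fairness}

Predictors have the form $b^T\beta$, for a basis $b=b(W)\in\Rb^k$ and weights $\beta\in\Rb^k$. Given fairness functions $g_j=g_j(W,\Yt)$, $j=1,\dots,t$, put
\[
Q=\E[bb^T],\qquad v=\E[b\Yt],\qquad s=\E[\Yt^2],\qquad m_j=\E[g_jb].
\]
The risk and the signed disparities are
\[
R(\beta)=\E[(b^T\beta-\Yt)^2]=\beta^TQ\beta-2v^T\beta+s,
\qquad
U_j(\beta)=\E[g_jb^T\beta]=m_j^T\beta .
\]

\begin{assumption}[Basis]\label{as:basis}
The basis $b$ is fixed and bounded, and the smallest eigenvalue $c$ of $Q$ is positive.
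\end{assumption}

This is MK's Assumptions~1--2, in the fixed-basis regime of their theorems.

\begin{assumption}[Fairness functions]\label{as:g}
Each $g_j$ is a known finite linear combination of terms $q$ or $q/\E[q]$, where $q=q(W,\Yt)$ is a known bounded function and all denominators are nonzero. In the counterfactual setting, $q(w,y)=q_0(w)+q_1(w)y$ with $q_0,q_1$ bounded.
\end{assumption}

In the observable setting this allows every known bounded function, as well as every difference of conditional means in MK's Proposition~1. The same is true for a binary counterfactual outcome, since any function of a binary $y$ can be written in affine form. In particular it covers the false positive and false negative rate disparities, and the \emph{rate disparity} $g=(1-A)/\E[1-A]-A/\E[A]$. Without the affine form the counterfactual estimators can be inconsistent (Example~\ref{ex:affine}).

\subsection{Estimands}

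Fix tolerances $\epsilon_j\ge0$, a risk budget $\epsilon^2$, weights $\alpha_j\ge0$, and a compact set $\Lambda\subset[0,\infty)^t$ of penalties. The estimands are as follows:
\begin{align*}
\bs_r&\ \text{ minimizes }\ R\ \text{ subject to }\ U_j^2\le\epsilon_j^2\ \text{ for all } j, \tag{risk-min}\\
\bs_u&\ \text{ minimizes }\ \textstyle\sum_j\alpha_jU_j^2\ \text{ subject to }\ R\le\epsilon^2, \tag{unfair-min}\\
\bs_\lambda&\ \text{ minimizes }\ R+\textstyle\sum_j\lambda_jU_j^2. \tag{penalized-min}
\end{align*}
At $\lambda=0$ we get the least squares weights $\bs_0=Q^{-1}v$, and we write $R_{\min}=R(\bs_0)$. The unfair-min estimand exists exactly when $\epsilon^2\ge R_{\min}$. Where a minimizer is not unique, our results hold for any choice.

\section{Identification}\label{sec:identification}

Let $\pi=\Pb(D=1\mid W)$, $\mu_0=\E[Y\mid W,D=0]$ and $\nu_0=\E[Y^2\mid W,D=0]$. In the counterfactual setting we adopt MK's Assumptions~4--6.

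\begin{assumption}[Consistency, positivity, ignorability]\label{as:id}
$Y=Y^0$ when $D=0$; $\pi\le1-\delta$ almost surely for some $\delta>0$; and $Y^0$ is independent of $D$ given $W$.
\end{assumption}

It follows that $\E[Y^0\mid W]=\E[Y^0\mid W,D=0]=\mu_0$, and likewise $\E[(Y^0)^2\mid W]=\nu_0$. Hence, for bounded $f=f(W)$,
\begin{equation}\label{eq:id}
\E[fY^0]=\Pb(f\mu_0),\qquad \E[(Y^0)^2]=\Pb\nu_0 .
\end{equation}

\section{Estimation}\label{sec:estimation}

Let $\Pn$ average over $n$ independent observations. In the observable setting put $\wh\phi=Y$ and $\wh\psi=Y^2$. In the counterfactual setting, fit $\wh\pi,\wh\mu_0,\wh\nu_0$ on an independent nuisance sample and put
\[
\wh\phi=\frac{1-D}{1-\wh\pi}(Y-\wh\mu_0)+\wh\mu_0,
\qquad
\wh\psi=\frac{1-D}{1-\wh\pi}(Y^2-\wh\nu_0)+\wh\nu_0 .
\]
Form $\wh g_j$ from $g_j$ by substituting $\wh\phi$ for $\Yt$ and $\Pn$ for $\E$, with an arbitrary value if a denominator vanishes. The coefficients
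\[
\wh Q=\Pn(bb^T),\qquad \wh v=\Pn(b\wh\phi),\qquad \wh s=\Pn\wh\psi,\qquad \wh m_j=\Pn(\wh g_jb)
\]
define $\wh R$ and $\wh U_j$. The FADE estimators $\bh_r,\bh_u,\bh_\lambda$ solve the three programs with $\wh R,\wh U_j$ in place of $R,U_j$. The constant $\wh s$ affects only $\bh_u$.

Our rates are $r_n=\bar r_n=n^{-1/2}$ in the observable setting, and in the counterfactual setting
\[
r_n=n^{-1/2}+\|\wh\pi-\pi\|\,\|\wh\mu_0-\mu_0\|,
\qquad
\bar r_n=r_n+\|\wh\pi-\pi\|\,\|\wh\nu_0-\nu_0\| .
\]

\begin{assumption}[Nuisance estimators]\label{as:nuis}
$\wh\pi\le1-\gamma$ for some fixed $\gamma>0$; $\|\wh\mu_0\|+\|\wh\nu_0\|=\OP(1)$; and $\bar r_n=\oP(1)$.
\end{assumption}

This is implied by MK's Assumptions~7--8, which ask that all three nuisance estimators be consistent. Their Assumption~9 makes both products $\oP(n^{-1/2})$, in which case $r_n$ and $\bar r_n$ may be read as $n^{-1/2}$ below.

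\emph{All results assume Assumptions~\ref{as:basis}--\ref{as:g} in the observable setting and Assumptions~\ref{as:basis}--\ref{as:nuis} in the counterfactual setting.}

\subsection{Constrained FADE estimators}

We regroup MK's Theorems~1 and~2 by estimator. A zero tolerance imposes a linear equation on $\beta$. Let $M$ and $\wh M$ be the matrices with rows $m_j^T$ and $\wh m_j^T$ for those $j$ with $\epsilon_j=0$, and set
\[
d_n=\dist(\bs_r,\ker\wh M).
\]
If every tolerance is positive, both kernels are $\Rb^k$ and $d_n=0$.

\begin{theorem}[Excess risk and excess unfairness for risk-min]\label{thm:riskmin}
For any $\epsilon_1,\dots,\epsilon_t\ge0$,
\[
R(\bh_r)-R(\bs_r)=\OP(r_n+d_n),
\qquad
\max_j\big(U_j(\bh_r)^2-\epsilon_j^2\big)_+=\OP(r_n).
\]
Moreover $d_n=\OP(r_n)$, so that the excess risk is $\OP(r_n)$, whenever $\rank\wh M\le\rank M$ with probability tending to one.
\end{theorem}

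The rank condition is automatic if the vectors $m_j$ with $\epsilon_j=0$ are linearly independent, or if there are none. Nothing is required of the constraints with positive tolerance.

\begin{theorem}[Excess risk and excess unfairness for unfair-min]\label{thm:unfairmin}
If $\epsilon^2>R_{\min}$, then $\bh_u$ exists with probability tending to one, and
\[
\big(R(\bh_u)-\epsilon^2\big)_+=\OP(\bar r_n),
\qquad
\sum_j\alpha_j\big\{U_j(\bh_u)^2-U_j(\bs_u)^2\big\}=\OP(\bar r_n).
\]
If $\epsilon^2=R_{\min}$, the positive parts of both quantities are $\OP(\bar r_n)$ on the event that $\bh_u$ exists.
\end{theorem}

MK write the first bound without a positive part, but their proof bounds it only from above. Proposition~\ref{prop:complements} gives a condition under which the positive part can be removed.

\subsection{Penalized FADE estimators}

\begin{theorem}[Uniform rates in the penalized setting]\label{thm:pen}
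\[
\sup_{\lambda\in\Lambda}\big|R(\bh_\lambda)-R(\bs_\lambda)\big|=\OP(r_n),
\qquad
\sup_{\lambda\in\Lambda}\max_j\big|U_j(\bh_\lambda)-U_j(\bs_\lambda)\big|=\OP(r_n).
\]
\end{theorem}

If $\|\wh\pi-\pi\|\,\|\wh\mu_0-\mu_0\|=\OP(h(n))$, both bounds are $\OP(n^{-1/2})+\OP(h(n))$. This gives MK's Theorems~3 and~4.

\section{Results: degenerate cases}\label{sec:degenerate}

The following examples satisfy MK's stated assumptions and have $k=t=1$. They explain the qualifications above and play no part in the proofs.

\begin{example}[The term $d_n$ cannot be dropped]\label{ex:zero}
Let $A\sim\mathrm{Bernoulli}(1/2)$ and $X\sim\mathrm{Uniform}[0,1]$ be independent. Take $\Yt=Y=b=X$, the rate disparity, and $\epsilon_1=0$. Then $m_1=0$, so $\bs_r=1$ and $R(\bs_r)=0$. But $\wh m_1$ is the difference of the two group means of $X$, which is almost surely nonzero once both groups appear. Thus $\bh_r=0$, and the excess risk equals $1/3$ with probability tending to one. Here also $\bs_\lambda=1$ for all $\lambda$, while $\bh_\lambda\to0$ as $\lambda\to\infty$, so Theorem~\ref{thm:pen} needs a bounded $\Lambda$ even in the observable setting.
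\end{example}

\begin{example}[The positive parts cannot be dropped]\label{ex:budget}
Let $A$ and $\Yt=Y$ be independent $\mathrm{Bernoulli}(1/2)$. Take $b=A$, the rate disparity, and $\alpha_1=1$. Once both groups appear,
\[
U_1(\beta)^2=\wh U_1(\beta)^2=\beta^2,\qquad R(\beta)=\tfrac38+\tfrac12\big(\beta-\tfrac12\big)^2 .
\]
If $\epsilon^2=1$, then $\bh_u=0$ and $R(\bh_u)-\epsilon^2=-1/2$.

If $\epsilon^2=R_{\min}=3/8$, then $\bs_u=1/2$. The variable $T_n=\sqrt n\{\wh R(1/2)-3/8\}$ has a centered, nondegenerate normal limit. Since $\wh R'(1/2)=\OP(n^{-1/2})$ and $\wh Q=1/2+\oP(1)$,
\[
\sqrt n\big\{\min\wh R-\tfrac38\big\}=T_n+\oP(1),\qquad
\sqrt n\big\{\wh R(\tfrac12-n^{-1/4})-\tfrac38\big\}=T_n+\tfrac12+\oP(1).
\]
So the sample program is infeasible with probability tending to $1/2$. Also, with positive limiting probability the point $1/2-n^{-1/4}$ is feasible, and then the excess unfairness is at most $-n^{-1/4}+n^{-1/2}$.
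\end{example}

\begin{example}[The affine form cannot be dropped]\label{ex:affine}
Let $W$, $D\sim\mathrm{Bernoulli}(1/2)$ and $\Yt=Y^0\sim\mathrm{Uniform}[0,1]$ be independent, and use the true nuisance functions. Take $b=1$, $g_1(w,y)=y^2$ and $\epsilon_1=1/6$. Then $m_1=1/3$, whereas $\wh m_1=\Pn\wh\phi^2\to5/12$. Hence $\bs_r=1/2$, $\bh_r\to2/5$, and the excess risk tends to $1/100$.
\end{example}

The next proposition, proved in Appendix~\ref{app:complements}, complements the first two examples.

\begin{proposition}\label{prop:complements}
\emph{(a)} $c\,d_n^2\le R(\bh_r)-R(\bs_r)+\OP(r_n)$. Thus the excess risk of $\bh_r$ is $\oP(1)$ if and only if $d_n=\oP(1)$.

\emph{(b)} If no $\beta$ has both $\sum_j\alpha_jU_j(\beta)^2=0$ and $R(\beta)<\epsilon^2$, then $R(\bh_u)-\epsilon^2=\OP(\bar r_n)$ on the event that $\bh_u$ exists.
\end{proposition}

\section{Conclusion}

Outside the degenerate cases, the excess risk and excess unfairness of FADE are at most a constant times the error in finitely many moments. Because this step is deterministic, any other estimator of those moments, such as a cross-fitted one, passes its rate on to the resulting predictors. The argument gives rates and not limit laws. In particular, we neither use nor reprove MK's Theorem~5, a separate result on inference for a fixed predictor.

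\appendix

\section{Proof preliminaries}\label{app:prelim}

\begin{lemma}[Coefficient error]\label{lem:coef}
$\|\wh Q-Q\|+\|\wh v-v\|+\sum_j\|\wh m_j-m_j\|=\OP(r_n)$ and $|\wh s-s|=\OP(\bar r_n)$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, applied conditionally on the nuisance sample, $(\Pn-\Pb)f=\OP(n^{-1/2})$ for any vector-valued $f$ determined by that sample with $\Pb(f^Tf)=\OP(1)$. This covers averages of known bounded functions of $Z$.

In the counterfactual setting it also covers $f\wh\phi$ for bounded $f=f(W)$, because $|\wh\phi|\le(|Y|+|\wh\mu_0|)/\gamma+|\wh\mu_0|$. Conditioning on $W$ and using \eqref{eq:id}, the bias is
\[
\Pb(f\wh\phi)-\E[fY^0]
=\Pb\Big[f\Big\{\frac{1-\pi}{1-\wh\pi}(\mu_0-\wh\mu_0)+\wh\mu_0-\mu_0\Big\}\Big]
=\Pb\Big[f\,\frac{(\wh\pi-\pi)(\mu_0-\wh\mu_0)}{1-\wh\pi}\Big].
\]
Cauchy--Schwarz now gives $\Pn(f\wh\phi)-\E[fY^0]=\OP(r_n)$. The same calculation with $Y^2,\nu_0$ in place of $Y,\mu_0$ gives the bound for $\wh s$.

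By Assumption~\ref{as:g}, $\wh Q$, $\wh v$ and $\wh m_j$ are built from these averages by linear combinations and by ratios whose population denominators are nonzero. Such operations are Lipschitz near the population values, and $r_n=\oP(1)$.
\end{proof}

\begin{lemma}[Exact penalty]\label{lem:mix}
Let $K$ be a convex set of diameter at most $\rho$, on which $F$ is $L$-Lipschitz and $G$ is convex. Suppose $G(a)\le-\sigma<0$ for some $a\in K$. If $\beta$ minimizes $F$ over $\{x\in K:G(x)\le0\}$, then
\[
F(\beta)\le F(x)+(L\rho/\sigma)\,G(x)_+\qquad\text{for all }x\in K .
\]
\end{lemma}

\begin{proof}
Put $\eta=G(x)_+$ and $x'=(\sigma x+\eta a)/(\sigma+\eta)$. By convexity $G(x')\le0$, so $F(\beta)\le F(x')$. Also $\|x'-x\|\le\rho\eta/\sigma$.
\end{proof}

\paragraph{A common ball.}
The rest of the proof is deterministic. Let
\[
\Delta=\|\wh Q-Q\|+\|\wh v-v\|+|\wh s-s|+\textstyle\sum_j\|\wh m_j-m_j\| .
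\]
When studying $\bh_r$ or $\bh_\lambda$ we set $\wh s=s$, which changes neither estimator. By Lemma~\ref{lem:coef}, $\Delta$ is then $\OP(r_n)$ for these two, and it is $\OP(\bar r_n)$ for $\bh_u$. As $\Delta=\oP(1)$, we may assume that it lies below any fixed positive constant. The letter $C$ denotes constants that depend only on the population coefficients and on $\epsilon_j,\epsilon,\alpha_j,\Lambda$.

Take $\Delta\le\min(1,c/2)$. Then $\wh Q\succeq(c/2)I$, and both $R(\beta)$ and $\wh R(\beta)$ are at least
\[
(c/2)\|\beta\|^2-2(\|v\|+1)\|\beta\|-1 .
\]
In particular, each program has a solution when it is feasible. Every estimand has $R\le\max(s+1,\epsilon^2)$, and every estimator has $\wh R\le\max(s+1,\epsilon^2)$. For unfair-min this is the constraint, and for the other two programs it follows by comparison with $\beta=0$. Hence all of them, including $\bs_0$ and $\bh_0$, lie in one nonrandom closed ball $B$ centered at the origin. Since $R$, $U_j$ and $U_j^2$ are polynomials in $\beta$ and the coefficients,
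\begin{equation}\label{eq:ball}
\text{on }B,\quad |\wh H-H|\le C\Delta\ \text{ and }\ H,\wh H\text{ are $C$-Lipschitz},
\qquad H\in\{R,\,U_j,\,U_j^2\}.
\end{equation}

\section{Proofs for constrained FADE}\label{app:constrained}

We prove Theorems~\ref{thm:riskmin} and~\ref{thm:unfairmin} together.

\paragraph{Constraints.}
Each estimator satisfies its sample constraints. So \eqref{eq:ball} gives $U_j(\bh_r)^2\le\epsilon_j^2+C\Delta$ for every $j$, and $R(\bh_u)\le\epsilon^2+C\Delta$ whenever $\bh_u$ exists.

\paragraph{Objectives.}
Suppose for now that $\epsilon^2>R_{\min}$. Each estimand $\bs$ minimizes $F$ over $K$ subject to $G\le0$, where
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $F$ & $G$ & $K$ & $a$\\
\midrule
risk-min & $R$ & $\max_{j:\epsilon_j>0}(U_j^2-\epsilon_j^2)$ & $B\cap\ker M$ & $0$\\
unfair-min & $\sum_j\alpha_jU_j^2$ & $R-\epsilon^2$ & $B$ & $\bs_0$\\
\bottomrule
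\end{tabular}
\end{center}
and an empty maximum is $-1$. The estimator $\bh$ solves the same problem for the sample versions $\wh F,\wh G,\wh K$. Property \eqref{eq:ball} passes to $F$ and $G$, and both $G$ and $\wh G$ are convex. We have $a\in K\cap\wh K$ and $G(a)<0$, so $\wh G(a)\le G(a)/2$ for small $\Delta$. Thus $\bh$ exists, and Lemma~\ref{lem:mix} applies to both programs with $\sigma=|G(a)|/2$. For any $x\in\wh K$ and $y\in K$ it yields
\begin{align}
F(\bh)\le\wh F(\bh)+C\Delta&\le\wh F(x)+C\wh G(x)_++C\Delta\le F(\bs)+C\big(\Delta+\|x-\bs\|\big),\label{eq:upper}\\
F(\bs)&\le F(y)+CG(y)_+\le F(\bh)+C\big(\Delta+\|y-\bh\|\big).\label{eq:lower}
\end{align}
The last step in each line uses \eqref{eq:ball}, together with $G(\bs)\le0$ and $\wh G(\bh)\le0$ respectively.

For unfair-min, and for risk-min with positive tolerances, $K=\wh K=B$. Choosing $x=\bs$ and $y=\bh$ gives $|F(\bh)-F(\bs)|\le C\Delta$, as required. Two edge cases remain.

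\paragraph{Zero tolerances.}
Let $x$ and $y$ be the orthogonal projections of $\bs_r$ onto $\ker\wh M$ and of $\bh_r$ onto $\ker M$. Both lie in $B$. Write $\tau$ for the smallest nonzero singular value, with $\tau(0)=\infty$. Since $M\bs_r=0$, $\wh M\bh_r=0$ and $\|\wh M-M\|\le\Delta$,
\begin{equation}\label{eq:proj}
\|y-\bh_r\|\le\frac{\|M\bh_r\|}{\tau(M)}\le C\Delta,
\qquad
\|x-\bs_r\|=d_n\le\frac{\|\wh M\bs_r\|}{\tau(\wh M)}\le\frac{C\Delta}{\tau(\wh M)} .
\end{equation}
Hence \eqref{eq:upper}--\eqref{eq:lower} give $|R(\bh_r)-R(\bs_r)|\le C(\Delta+d_n)$. Corresponding singular values of $M$ and $\wh M$ differ by at most $\|\wh M-M\|$ (Weyl's inequality). So if $\rank\wh M\le\rank M$, then $\tau(\wh M)\ge\tau(M)-\Delta$, and $d_n\le C\Delta$ for small $\Delta$.

\paragraph{Minimal risk budget.}
If $\epsilon^2=R_{\min}$, then $\bs_u=\bs_0$. Whenever the sample program is feasible, the minimizer $\bh_0$ of $\wh R$ is feasible for it, so $\wh F(\bh_u)\le\wh F(\bh_0)$. Appendix~\ref{app:penalized}, applied with $\Lambda=\{0\}$, gives $\|\bh_0-\bs_0\|\le C\Delta$. By \eqref{eq:ball}, $F(\bh_u)\le F(\bs_u)+C\Delta$. \qed

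\section{Proofs for penalized FADE}\label{app:penalized}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
Let $Q_\lambda=Q+\sum_j\lambda_jm_jm_j^T$, with sample version $\wh Q_\lambda$. The normal equations $Q_\lambda\bs_\lambda=v$ and $\wh Q_\lambda\bh_\lambda=\wh v$ give
\begin{equation}\label{eq:identity}
\wh Q_\lambda(\bh_\lambda-\bs_\lambda)=(\wh v-v)-(\wh Q_\lambda-Q_\lambda)\bs_\lambda .
\end{equation}
The right side has norm at most $C\Delta$, because $\Lambda$ is bounded and $\bs_\lambda\in B$. On the left, $\wh Q_\lambda\succeq\wh Q\succeq(c/2)I$. Therefore $\sup_{\lambda\in\Lambda}\|\bh_\lambda-\bs_\lambda\|\le C\Delta$. The theorem follows since $R$ and the $U_j$ are Lipschitz on $B$.
\end{proof}

\begin{remark}[Growing bases]
MK also announce, in a remark, the rate $\sqrt k\,r_n$ for penalized FADE when $k\to\infty$, $\sup_w\|b(w)\|^2=O(k)$, $k\log k/n\to0$, and the eigenvalues of $Q$ stay bounded above and away from zero. Whenever this rate is $\OP(1)$, it follows from \eqref{eq:identity} as well. Cauchy--Schwarz bounds $v$, the $m_j$, and hence $\bs_\lambda$, uniformly in $k$. The proof of Lemma~\ref{lem:coef}, applied to $b/\sqrt k$, bounds the errors of $\wh v$ and $\wh m_j$ by $\OP(\sqrt k\,r_n)$. All $\bs_\lambda$ lie in the span of $Q^{-1}v,Q^{-1}m_1,\dots,Q^{-1}m_t$, and each of the at most $t+1$ vectors $e$ in an orthonormal basis of this span has $\E\|(\wh Q-Q)e\|^2\le\E[b^Tb\,(b^Te)^2]/n=O(k/n)$. Finally, by the matrix Chernoff inequality \citep{tropp2012}, $\wh Q\succeq(c/2)I$ fails with probability at most $k\exp\{-nc/(8\sup_w\|b(w)\|^2)\}\to0$.
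\end{remark}

\section{Proof of Proposition~\ref{prop:complements}}\label{app:complements}

(a) Apply the mixing step of Lemma~\ref{lem:mix} to the point $y$ in \eqref{eq:proj}. This gives a point $y'\in B$ that is feasible for the population program and satisfies $\|y'-\bh_r\|\le C\Delta$. Since $\bs_r$ minimizes $R$ over a convex set containing $y'$, the linear term in the expansion of $R(y')$ about $\bs_r$ is nonnegative. So $R(y')-R(\bs_r)\ge c\|y'-\bs_r\|^2$. Replacing $y'$ by $\bh_r$ changes each side by at most $C\Delta$, and $\|\bh_r-\bs_r\|\ge d_n$ because $\bh_r\in\ker\wh M$. This proves the inequality, and Theorem~\ref{thm:riskmin} supplies the other direction of the equivalence.

(b) It remains to show that $R(\bh_u)\ge\epsilon^2-C\Delta$. If $\wh R(\bh_u)=\epsilon^2$, this follows from \eqref{eq:ball}. Otherwise $\theta\bh_u$ is feasible for some $\theta\in(0,1)$, and $\wh F(\theta\bh_u)=\theta^2\wh F(\bh_u)$ forces $\wh F(\bh_u)=0$. Thus $\wh m_j^T\bh_u=0$ whenever $\alpha_j>0$. As in \eqref{eq:proj}, $\bh_u$ is within $C\Delta$ of its projection onto the subspace $\{F=0\}$. On that subspace $R\ge\epsilon^2$ by hypothesis, and \eqref{eq:ball} completes the proof. \qed

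\begin{thebibliography}{99}

\bibitem[Burke(1991)]{burke1991}
Burke JV (1991) An exact penalization viewpoint of constrained optimization. SIAM Journal on Control and Optimization 29(4):968--998

\bibitem[Coston et~al.(2020)]{coston2020}
Coston A, Mishler A, Kennedy EH, Chouldechova A (2020) Counterfactual risk assessments, evaluation, and fairness. In: Conference on Fairness, Accountability, and Transparency

\bibitem[Daniel(1973)]{daniel1973}
Daniel JW (1973) Stability of the solution of definite quadratic programs. Mathematical Programming 5:41--53

\bibitem[Guigues et~al.(2016)]{gjn2016}
Guigues V, Juditsky A, Nemirovski A (2016) Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592

\bibitem[Kennedy et~al.(2020)]{kbg2020}
Kennedy EH, Balakrishnan S, G'Sell M (2020) Sharp instruments for classifying compliers and generalizing causal effects. Annals of Statistics 48(4):2008--2030

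\bibitem[Kim et~al.(2022)]{kmz2022}
Kim K, Mishler A, Zubizarreta JR (2022) Counterfactual mean-variance optimization. arXiv:2209.09538

\bibitem[Kim and Zubizarreta(2023)]{kz2023}
Kim K, Zubizarreta JR (2023) Fair and robust estimation of heterogeneous treatment effects for policy learning. In: International Conference on Machine Learning, PMLR 202. arXiv:2306.03625

\bibitem[Lew et~al.(2022)]{lew2022}
Lew T, Bonalli R, Pavone M (2022) Sample average approximation for stochastic programming with equality constraints. arXiv:2206.09963

\bibitem[Mishler and Kennedy(2021)]{mk2021}
Mishler A, Kennedy EH (2021) FADE: FAir Double Ensemble learning for observable and counterfactual outcomes. arXiv:2109.00173

\bibitem[Oliveira and Thompson(2017)]{ot2017}
Oliveira RI, Thompson P (2017) Sample average approximation with heavier tails II: localization in stochastic convex optimization and persistence results for the Lasso. arXiv:1711.04734

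\bibitem[Robins et~al.(1994)]{rrz1994}
Robins JM, Rotnitzky A, Zhao LP (1994) Estimation of regression coefficients when some regressors are not always observed. Journal of the American Statistical Association 89:846--866

\bibitem[Robinson(1975)]{robinson1975}
Robinson SM (1975) An application of error bounds for convex programming in a linear space. SIAM Journal on Control 13:271--273

\bibitem[Shapiro(1991)]{shapiro1991}
Shapiro A (1991) Asymptotic analysis of stochastic programs. Annals of Operations Research 30:169--186

\bibitem[Stewart(1969)]{stewart1969}
Stewart GW (1969) On the continuity of the generalized inverse. SIAM Journal on Applied Mathematics 17:33--45

\bibitem[Tropp(2012)]{tropp2012}
Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12:389--434

\end{thebibliography}

\end{document}
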